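# On the Complexity of Learning Polyhedral Regions with Few Mutually Hidden Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V\subset\mathbb R^d$ be a Boolean combination of $n$ halfspaces. Let $m$ be the largest number of points such that every segment joining two of them meets the interiors of both $V$ and its complement. If $V$ and its complement are unions of $s$ convex sets in total, with arbitrary overlaps, then $m\le s$. We prove three results, with constants independent of the dimension.

(i) The characteristic function of $V$ is almost everywhere a signed sum of $n^{O(\log^2m)}$ polyhedra.

(ii) For rational halfspaces, a threshold network with two hidden layers, correct outside the boundary of $V$, can be learned from membership queries and from counterexamples lying off that boundary. The time is $n^{O(\log^2m)}$ times a polynomial in $d$ and the bit sizes.

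(iii) The bound in (i) cannot be made polynomial: some regions covered in this way by $s$ convex sets need $s^{\Omega(\log s)}$ terms.

## 1 Introduction

A multilayer perceptron (MLP) with linear threshold units accepts a *region* of $\mathbb R^d$, that is, a Boolean combination of finitely many halfspaces. We would like to know which regions have a small MLP, and how to find one.

The iterated differences of polyhedra [17, 19] are a class for which this is understood. Mayoraz [14] gave an algorithm that recognizes them and produces nested polyhedra with $1_V=1_{P_1}-1_{P_2}+1_{P_3}-\cdots$. Its expensive step is complementation. It runs in polynomial time when $V$ and $\mathbb R^d\setminus V$ are both supplied as unions of polyhedra [14, Proposition 8].

Here we study this two-sided hypothesis on its own. Suppose only that $V$ and its complement are unions of few polyhedra, which may overlap in any way.

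**Q1** Is $1_V$ necessarily a short signed sum of polyhedra, no longer required to be nested?

**Q2** Can an MLP for $V$ be found efficiently when the two unions merely exist, and $V$ is accessible only through queries?

For fixed $d$ one can work cell by cell, since $n$ hyperplanes create $O(n^d)$ cells. The difficulty is to avoid this dependence on $d$. We answer both questions with quasi-polynomial bounds in every dimension. The answer to Q1 holds almost everywhere (Corollary 4). The answer to Q2 holds for rational data and away from the boundary of $V$ (Theorem 8).

Both answers need less than the two-sided hypothesis. It suffices that the region is defined by few halfspaces and has no large set of mutually hidden points. The central step, Theorem 3, uses Huang's sensitivity theorem to turn this visibility condition into a recursive description of $V$ of small depth.

## 2 Hidden sets and signed sums of polyhedra

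A *polyhedron* is an intersection of finitely many open or closed halfspaces (a pseudo-polyhedron in [14]). A *basis* of $V$ is a finite set of hyperplanes such that $V$ is a Boolean combination of the halfspaces they bound. Its *cells* are the components of the complement of these hyperplanes. Logarithms are binary, and $n,m,s\ge2$ in asymptotic bounds.

**Definition 2.1** A set $X\subset\mathbb R^d$ is *hidden* for $V$ if every segment joining two points of $X$ meets the interior of $V$ and the interior of $\mathbb R^d\setminus V$. The largest size of a hidden set is $m(V)$. A *signed sum* with $T$ terms is a function $\sum_{i=1}^Tc_i1_{P_i}$, where the $c_i$ are integers and the $P_i$ are polyhedra.

**Proposition 1** Let a set $V$ and its complement be unions of $s$ convex sets in total. Then $m(V)\le s$. Moreover, $V$ coincides almost everywhere with a region $V'$ that has a basis of at most $s^2$ hyperplanes and satisfies $m(V')\le s$.

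*Proof:* Each of the $s$ sets contains at most one point of a hidden set.

Discard the sets with empty interior, which are null. Call the remaining ones $C_i\subset V$ and $D_j\subset\mathbb R^d\setminus V$. For each pair $(i,j)$, choose a hyperplane with $\operatorname{int}C_i$ and $\operatorname{int}D_j$ on opposite open sides. Intersecting these sides gives polyhedra $P_i\supset\operatorname{int}C_i$ and $N_j\supset\operatorname{int}D_j$ with $P_i\cap N_j=\emptyset$. Then $V'=\bigcup P_i$ equals $V$ almost everywhere.

Being hidden is an open condition, and the $P_i$ and $N_j$ cover almost all of $\mathbb R^d$. So a hidden set for $V'$ can be moved into their union, and each of them then contains at most one of its points. △

The hypothesis holds for iterated differences defined by $s-1$ inequalities, for decision trees with linear tests and $s$ leaves, and for nearest neighbor rules with $s$ prototypes. In these examples the convex sets are disjoint. Proposition 5 will show that overlapping sets can be superpolynomially more economical.

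Hidden sets were studied for polygons by Shermer [16]. For closed subsets of the plane, Matoušek and Valtr [13] bound the size of a convex cover by a polynomial in the number of mutually invisible points.

We use the query model of Angluin [2]. The learner may ask whether a rational point belongs to $V$. It may also propose an MLP, and it then receives a misclassified rational point outside the boundary $\partial V$, if there is one. The closest learning results we know are the following.

- Baum [3] located hyperplanes by bisection. Kwek and Pitt [12] learn one polyhedron in polynomial time from examples and membership queries. They also learn unions of disjoint polyhedra, in time polynomial in the inverse of the least distance between them.
- Arbitrary regions are learnable in polynomial time when $d$ is constant [4].
- Functions of $n$ halfspaces are learnable with queries under product distributions on the Boolean cube, in time exponential in $n$ [9]. Without queries, distribution-free learning of two halfspaces in time $2^{o(d)}$ is recent [1].
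- Boolean functions with both a short DNF and a short CNF have decision trees of quasi-polynomial size [8], and Bshouty [6] learns them with queries in polynomial time.

The last results do not transfer by treating halfspaces as Boolean variables. Most assignments to these variables may correspond to no point, and the halfspaces that bound the convex sets inside $V$ need not be detectable by any query.

## 3 The jump operator

An *instance* in an affine space $F$ is a triple $(g,\Omega,\mathcal A)$. Here $\mathcal A$ is a finite set of hyperplanes of $F$, the *domain* $\Omega\subset F$ is open and convex, and $g$ is an integer function on $F\setminus\bigcup\mathcal A$ that is constant on each cell.

For $H\in\mathcal A$, let $H^+$ and $H^-$ be its open sides. Let $\mathcal A^H$ be the set of nonempty intersections of $H$ with the other members of $\mathcal A$.

**Definition 3.1** For $w\in H\setminus\bigcup\mathcal A^H$, the *jump* of $g$ across $H$ is
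$$\partial_Hg(w)=\lim_{t\downarrow0}\big(g(w+tu)-g(w-tu)\big),$$
where $u$ points into $H^+$. The three *minors* of the instance at $H$ are
$$(g,\Omega\cap H^+,\mathcal A),\qquad(g,\Omega\cap H^-,\mathcal A),\qquad(\partial_Hg,\Omega\cap H,\mathcal A^H).$$
An instance has *order at most $0$* if $g$ is constant on $\Omega\setminus\bigcup\mathcal A$. For $r\ge1$, it has *order at most $r$* if at every $H\in\mathcal A$ at least one minor has order at most $r-1$.

Iterated jumps appear in the work of Varchenko and Gelfand [18]. The recursion is modeled on the rank of decision trees [8].

We now assemble a signed sum from signed sums for the minors. Let $E\subset\mathcal A$. Suppose that one minor is *selected* at each $H\in E$, and that a signed sum $h_H$ is given on the space of that minor. List the selected sides as $G_1,\dots,G_p$, and put
$$K=\Omega\setminus(\overline G_1\cup\dots\cup\overline G_p).$$
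This set is open and convex. If $H\in E$ meets $K$, the minor selected at $H$ is the jump.

If $K\ne\emptyset$, fix a point $o\in K\setminus\bigcup\mathcal A$. When $H$ separates $o$ from $x\in K$, let $w_H(x)\in\Omega\cap H$ be the point where $[o,x]$ crosses $H$. Put $\eta_H=1$ if $o\in H^-$, and $\eta_H=-1$ otherwise. Define

$$h(x)=\begin{cases}h_H(x)&\text{if the first }G_i\text{ containing }x\text{ is a side of }H,\\[4pt] g(o)+\displaystyle\sum_{H\in E\text{ separating }o,\,x}\eta_H\,h_H(w_H(x))&\text{if }x\in K.\end{cases}\tag{1}$$

On $\Omega$, outside finitely many hyperplanes, $h$ is a signed sum. To see this, write $H=\{\ell=0\}$ with $\ell(o)<0$. Let $\psi$ be an affine function on $F$ that is not constant on $H$. If $\ell(x)>0$, then $\psi(w_H(x))$ has the sign of the nonconstant affine function
$$\psi^*(x)=\ell(x)\psi(o)-\ell(o)\psi(x).\tag{2}$$
So each term of each $h_H$ contributes at most one term to $h$, and $g(o)$ contributes one more.

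**Proposition 2** If an instance with $|\mathcal A|\le n$ has order at most $r$, then $g$ coincides on $\Omega$, outside finitely many hyperplanes, with a signed sum of at most $(n+1)^r$ terms.

*Proof:* The case $r=0$ is immediate. For $r\ge1$, take $E=\mathcal A$, select minors of order at most $r-1$, and obtain the $h_H$ by induction. The first line of (1) then gives $g$.

For $x\in K$ outside finitely many hyperplanes, $[o,x]$ crosses the members of $\mathcal A$ one at a time, at points where $h_H=\partial_Hg$. The second line of (1) therefore telescopes to $g(x)$. There are at most $1+n(n+1)^{r-1}\le(n+1)^r$ terms. △

## 4 Main result

We use the following theorem of Huang [10]. *If $\varphi:\{\pm1\}^k\to\{0,1\}$ satisfies $\sum_\sigma\sigma_1\cdots\sigma_k\,\varphi(\sigma)\ne0$, then some $\sigma$ has at least $\sqrt k$ sensitive coordinates.* A coordinate is *sensitive* at $\sigma$ if flipping it alone changes $\varphi(\sigma)$.

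**Theorem 3** For every region $V\subset\mathbb R^d$ and every basis $\mathcal A$ of $V$, the instance $(1_V,\mathbb R^d,\mathcal A)$ has order at most $6(\lfloor\log m(V)\rfloor+2)^2$.

A large order yields a deep ternary tree of minors. At each leaf we place a point next to many pieces of the boundary, and we then choose many leaves whose points are mutually hidden. Trees of restrictions that preserve full degree were used for Boolean functions by Chattopadhyay, Dahiya and Lovett [7].

*Proof:* Put $t=\lfloor\log m(V)\rfloor+2$ and $R=6t^2$. Suppose that the order is not at most $R$. We shall find a hidden set with at least $2^{t-1}>m(V)$ points.

*Step 1: the tree.* If an instance does not have order at most $r\ge1$, there is a hyperplane at which no minor has order at most $r-1$. Applying this repeatedly gives a complete ternary tree of depth $R$. Each node $\nu$ carries an instance $(g_\nu,\Omega_\nu,\mathcal A_\nu)$ in an affine subspace $F_\nu$. The children of an internal node are its minors at a hyperplane $H_\nu\in\mathcal A_\nu$. The set $\mathcal A_\nu$ consists of the intersections $A\cap F_\nu$, for $A\in\mathcal A$, that are hyperplanes of $F_\nu$.

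At a leaf $\lambda$ the function is not constant on its domain. So we can choose $z_\lambda\in\Omega_\lambda\setminus\bigcup\mathcal A_\lambda$ with $g_\lambda(z_\lambda)\neq0$.

At each internal node $\nu$, choose a vector $u_\nu$ parallel to $F_\nu$ and pointing into $H_\nu^+$. Put $e(\nu)=2(R-\operatorname{depth}\nu)\ge2$.

*Step 2: a Boolean function at each leaf.* Let $\nu_1,\dots,\nu_k$ be the nodes, in order from the root, at which the path to $\lambda$ takes the jump. For $\sigma\in\{\pm1\}^k$ and small $\varepsilon>0$, put
$$x_\lambda(\sigma)=z_\lambda+\sum_{i=1}^k\sigma_i\,\varepsilon^{e(\nu_i)}u_{\nu_i}.$$
Earlier jumps thus receive smaller displacements.

Consider $A=\{\ell=0\}\in\mathcal A$. If $z_\lambda\notin A$, then $\ell(x_\lambda(\sigma))$ tends to $\ell(z_\lambda)\neq0$ as $\varepsilon\to0$.

If $z_\lambda\in A$, then $A\supset F_\lambda=H_{\nu_k}$, because $z_\lambda$ avoids $\bigcup\mathcal A_\lambda$. Call the least $i$ with $A\supset H_{\nu_i}$ the *level* of $A$ at $\lambda$. For this $i$ we have $A\cap F_{\nu_i}=H_{\nu_i}$. Hence $u_{\nu_i}$ is transversal to $A$, while $u_{\nu_{i+1}},\dots,u_{\nu_k}$ are parallel to $A$. If $\ell$ is taken positive on $H_{\nu_i}^+$, it follows that
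$$\ell(x_\lambda(\sigma))=(c+o(1))\,\sigma_i\,\varepsilon^{e(\nu_i)}\quad\text{for some }c>0.\tag{3}$$

So for small $\varepsilon$, the point $x_\lambda(\sigma)$ lies in a cell that does not depend on $\varepsilon$. Let $\varphi_\lambda(\sigma)$ be the value of $1_V$ on that cell. Unfolding the definition of the jumps gives
$$g_\lambda(z_\lambda)=\sum_\sigma\sigma_1\cdots\sigma_k\lim_{t_k\downarrow0}\cdots\lim_{t_1\downarrow0}1_V\Big(z_\lambda+\sum_i\sigma_it_iu_{\nu_i}\Big).$$
The sign computation leading to (3) shows that each iterated limit equals $\varphi_\lambda(\sigma)$.

The left side is nonzero. By Huang's theorem there is a vector $\sigma^\lambda$ whose set $J_\lambda$ of sensitive coordinates satisfies $|J_\lambda|\ge\sqrt k$. Put $x_\lambda=x_\lambda(\sigma^\lambda)$.

*Step 3: when two leaves are hidden from each other.* Suppose the paths to $\lambda$ and to another leaf $\mu$ part at $\nu=\nu_j$. Suppose also that $j\in J_\lambda$, and that the path to $\mu$ takes the side of $H_\nu$ with sign $-\sigma^\lambda_j$. Set
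$$y=(1-\delta)x_\lambda+\delta x_\mu,\qquad\delta=\varepsilon^{e(\nu)-1}.$$
For each $A=\{\ell=0\}\in\mathcal A$ and small $\varepsilon$, we compare the signs of $\ell(y)$ and $\ell(x_\lambda)$.

- If $z_\lambda\notin A$, the signs agree, since $y\to z_\lambda$.
- If $A$ has level $i>j$, then $e(\nu_i)\le e(\nu)-2$. By (3), $\ell(x_\lambda)$ dominates $\delta\,\ell(x_\mu)=O(\delta)$, so the signs agree.
- If $A$ has level $i<j$, it also has level $i$ at $\mu$, since both paths begin with the jumps $\nu_1,\dots,\nu_{j-1}$. By (3), $\ell(x_\mu)$ and $\ell(x_\lambda)$ have the same order of magnitude. As $\delta\to0$, the signs agree.
- If $A$ has level $j$, then $A\cap F_\nu=H_\nu$. The point $z_\mu$ lies in the open side of $H_\nu$ with sign $-\sigma_j^\lambda$. So $\ell(x_\mu)$ tends to a nonzero number whose sign is opposite to that of $\ell(x_\lambda)$. Since $\ell(x_\lambda)=O(\varepsilon\delta)$, the signs differ.

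Thus $y$ lies in the cell of $x_\lambda(\sigma')$, where $\sigma'$ is $\sigma^\lambda$ with coordinate $j$ flipped. As $j$ is sensitive, $1_V$ takes different values on the cells of $x_\lambda$ and $y$. Hence $[x_\lambda,x_\mu]$ meets both interiors. The tree is finite, so one value of $\varepsilon$ works for all such pairs.

*Step 4: choosing the leaves.* Give each internal node an independent uniform label in $\{+1,-1,0\}$. Keep a leaf $\lambda$ if both of the following hold along its path.

- Wherever the path takes the side with sign $\theta$, the label is $-\theta$.
- At its $j$-th jump, either the label is $0$, or $j\in J_\lambda$ and the label is $\sigma_j^\lambda$.

Two kept leaves cannot part by taking opposite sides. So where they part, one takes a side $\theta$, the label is $-\theta$, and the other takes a sensitive jump with $\sigma_j=-\theta$. By Step 3, the points $x_\lambda$ of the kept leaves are distinct and form a hidden set.

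A leaf $\lambda$ is kept with probability $3^{-R}2^{|J_\lambda|}$. The expected number of kept leaves is therefore at least $\mathbb E\,2^{\sqrt k}$, where $k$ is the number of jumps on a uniformly random path. This number is binomial, with mean $2t^2$ and variance $4t^2/3$. Chebyshev's inequality gives
$$\Pr(k<t^2)\le\frac4{3t^2}<\frac12.$$
So some labeling keeps at least $2^{t-1}$ leaves, a contradiction. △

**Corollary 4** If $V$ has a basis of $n$ hyperplanes and $m(V)\le m$, then $1_V$ is almost everywhere a signed sum of $n^{O(\log^2m)}$ terms. If a set and its complement are unions of $s$ convex sets in total, then $s^{O(\log^2s)}$ terms suffice. The constants do not depend on $d$.

*Proof:* Combine Theorem 3 with Propositions 1 and 2. △

The next example shows that Theorem 3 is sharp up to a constant factor, and that Corollary 4 cannot be made polynomial. It adapts a formula used for decision trees by Jukna, Razborov, Savický and Wegener [11].

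**Proposition 5** Let $t$ be a power of two and let $s=8^t$. There is a region $V\subset\mathbb R^{2t^2}$, with the coordinate hyperplanes as basis, such that:

- $V$ and its complement are unions of at most $s$ polyhedra in total;
- the order of the corresponding instance is at least $t^2=(\log s)^2/9$;
- every signed sum equal to $1_V$ almost everywhere has at least $2^{t^2}=s^{(\log s)/9}$ terms.

*Proof:* Let $\Phi_1$ be a variable, and let $\Phi_{2t}=(\Phi_t\wedge\Phi_t)\vee(\Phi_t\wedge\Phi_t)$, with the four copies on disjoint variables. Then $\Phi=\Phi_t$ has $q=t^2$ variables. By induction, its true points are covered by $2^{t-1}$ conjunctions of $t$ literals, its false points are covered by $4^{t-1}$ such conjunctions, and its number of true points is odd.

For $x\in\mathbb R^{2q}$, let $(a,b)\in\{0,1\}^q\times\{0,1\}^q$ record which coordinates are nonnegative. Put $x\in V$ when $\Phi(a\oplus b)=1$. Each conjunction gives $2^t$ polyhedra, which proves the first assertion.

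The matrix $M_{ab}=\Phi(a\oplus b)$ has eigenvalues $\sum_z(-1)^{y\cdot z}\Phi(z)$, for $y\in\{0,1\}^q$. These are odd, so its $2^q$ rows are independent. A minor at the hyperplane of $a_i$ either retains half of the rows or replaces pairs of rows by their differences. Both operations preserve independence. After minors at $a_1,\dots,a_{q-1}$, two independent rows remain, so the function is not constant. This proves the second assertion.

An identity holding almost everywhere between $1_V$ and a signed sum holds at every point off the hyperplanes involved. For small $\varepsilon$, it therefore holds at the points $(\sigma_1\varepsilon,\sigma_2\varepsilon^2,\dots,\sigma_{2q}\varepsilon^{2q})$, with $\sigma\in\{\pm1\}^{2q}$. On these points each halfspace involved depends on at most one $\sigma_i$. So each term gives a matrix of rank at most one in $(a,b)$, and there are at least $2^q$ terms. △

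The same lower bound applies to partitions of this $V$ into polyhedra, and hence to decision trees with linear tests.

A hypothesis on both sides is needed in Corollary 4. For $V=\bigcup_{i\le s}\{x_i\ge0,\ x_{s+i}\ge0\}$, the matrix of the complement is the $s$-th tensor power of an invertible $2\times2$ matrix. The argument above then forces at least $2^s-1$ terms.

## 5 Learning from queries

The *size* of a hyperplane is the largest bit length of a coefficient in an integer equation for it. The size of a rational point is the largest bit length among a common denominator and the corresponding numerators. We need two routine tools.

**Lemma 6** Let $x$ have size at most $L$, and put $x'=x+(\tau,\tau^2,\dots,\tau^d)$ with $\tau=2^{-L-b-2}$. Let $\ell$ be a nonconstant integer affine function of size at most $b$, with linear coefficients $\ell_1,\dots,\ell_d$. Then $\ell(x')$ has the sign of the first nonzero entry of $(\ell(x),\ell_1,\dots,\ell_d)$. In particular, $\ell(x')\neq0$.

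*Proof:* A nonzero $\ell(x)$ has absolute value at least $2^{-L}$, and a nonzero $\ell_i$ has absolute value at least $1$. For every $i\ge0$ we have $|\sum_{j>i}\ell_j\tau^j|\le2^{-L-1}\tau^i$. △

**Lemma 7** Let the members of $\mathcal A$ have size at most $\beta$. Suppose we are given $\beta$, an oracle for $g$, and rational points $x,y\notin\bigcup\mathcal A$ with $g(x)\ne g(y)$. Then a member of $\mathcal A$ separating $x$ from $y$ can be found in polynomial time, with no query on $\bigcup\mathcal A$.

*Proof:* A hyperplane spanned by $x$ and the intersection of two members of $\mathcal A$ has polynomial size. By Lemma 6, move $y$ within its cell so that it avoids all these hyperplanes. The segment $[x,y]$ now crosses the members of $\mathcal A$ one at a time.

Parametrize the segment by $[0,1]$. The crossings occur at fractions whose denominators are at most a computable number $Q$ of polynomial bit length. Choose the least $\kappa$ with $2^\kappa>Q^2$. Bisect on the grid consisting of $0$, $1$ and the odd multiples of $2^{-\kappa-1}$; no grid point is a crossing. This gives consecutive grid points, with corresponding points $a,b$ on the segment, such that $g(a)\ne g(b)$.

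Exactly one fraction of denominator at most $Q$ lies between these grid points, and continued fractions recover it [15]. We thus obtain a point $w$ of the unique $H\in\mathcal A$ separating $a$ from $b$.

For each coordinate vector $e_i$, repeat the bisection on $[a+\rho e_i,b+\rho e_i]$. Here $\rho>0$ has polynomial bit length and is small enough to keep both endpoints in their cells. The resulting points differ from $w$ by the projections of the $\rho e_i$ along $b-a$ onto the direction space of $H$. Together with $w$, they determine $H$. △

The algorithm below maintains the set $E$ of hyperplanes found so far. At each $H\in E$ it tries the three minors in turn. A recursive copy, the *child* of $H$, works on the selected minor and supplies $h_H$. Copies keep their state between counterexamples. The point $o$ is recomputed whenever $K$ changes, which does not affect the instances of the children. The word "generic" is defined in the proof of Theorem 8.

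```
input:          an oracle for g, the domain Ω, an integer j ≥ 0;
initialization: E := ∅;
main loop:      propose h, given by (1);
                receive a generic x ∈ Ω with h(x) ≠ g(x);
                if j = 0 then give up;
                else if x lies in a selected side then
                    pass x to the child that supplies h(x);
                else if some H ∈ E separates o from x
                        and h_H(w_H(x)) ≠ ∂_H g(w_H(x)) then
                    pass w_H(x) to the child of one such H;
                else
                    find a new hyperplane H and add it to E;
                    start Learn(j−1) on the first minor at H;
                end if
                if a child has given up then
                    start Learn(j−1) on the next minor at its
                    hyperplane, or give up if none is left;
output:         h, once no counterexample arrives.
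```

*Learn($j$): learning an instance of order at most $j$.*

**Theorem 8** Let $V\subset\mathbb R^d$ have a basis of $n$ hyperplanes of size at most $B$, and let $m(V)\le m$. Assume that counterexamples are rational points outside $\partial V$, of size at most $L$. A deterministic learner with membership queries, given only $d$ and $B$, finds an MLP with two hidden layers that agrees with $V$ outside $\partial V$. Its running time is
$$n^{O(\log^2m)}\operatorname{poly}(d,B,L).$$

*Proof:* We first analyze one run of Learn($r$) on $(1_V,\mathbb R^d,\mathcal A)$.

*Sizes.* At a jump, use as coordinates on $H$ all the current coordinates except one that occurs in its equation. Intersecting two hyperplanes of size at most $b$ then gives size at most $2b+1$. So the hyperplanes of all instances in the run have size at most $\beta=2^r(B+1)$.

Every set $K$ is defined by strict inequalities of size at most $\beta$. Linear programming [15] decides whether $K$ is empty. If it is not, linear programming followed by Lemma 6 gives a point $o$ of size $\beta\operatorname{poly}(d)$, independently of the sizes of the counterexamples.

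We can therefore fix $\Lambda=\beta\operatorname{poly}(d)$, with $\Lambda\ge\beta$, such that passing from $\psi$ to $\psi^*$ in (2) adds at most $\Lambda$ to the size. By induction, the proposals of Learn($j$) involve only hyperplanes of size at most $j\Lambda$.

An evaluation of $\partial_Hg$ takes two evaluations of $g$, at points close enough to lie in the two adjacent cells. Thus an oracle call at any depth costs at most $2^r$ membership queries. Their sizes are at most $2^{O(r)}$ times a polynomial in $d$, $B$ and the size of the point.

*Generic points.* Call a point *generic* for Learn($j$) if it lies on no hyperplane of its space of size at most $(j+1)\Lambda$. At such points $g$ is defined, and the signed sum $h$ obeys (1).

If $x$ is generic for Learn($j$), then $x$ and $w_H(x)$ are generic for Learn($j-1$). Indeed, by (2), a hyperplane of size at most $j\Lambda$ through $w_H(x)$ would give one of size at most $(j+1)\Lambda$ through $x$. So every child receives only generic points of its own domain at which its proposal is wrong.

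*Finding a new hyperplane.* In the last branch of the algorithm, every jump used in (1) is correct, and yet $h(x)\ne g(x)$. By genericity, each crossing $w_H(x)$ lies on only one member of $\mathcal A$. Take points of $[o,x]$ immediately before and after these crossings, using the bound on denominators from Lemma 7.

The jumps at these crossings do not add up to $g(x)-g(o)$. So one of the remaining subsegments has different values of $g$ at its ends. It crosses no member of $E$, and Lemma 7 returns some $H\in\mathcal A\setminus E$. Since $H$ separates two points of $\Omega$, its three minors have nonempty domains.

*Number of counterexamples.* Let $c_j$ be the largest number that Learn($j$) can receive, whatever the order of its instance. Then $c_0=1$. For $j\ge1$, each counterexample either enlarges $E$ or goes to one of at most $3n$ children started during the run. Hence $c_j\le n+3nc_{j-1}$, and $c_j\le(4n)^j$.

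*Correctness.* If its instance has order at most $j$, then Learn($j$) never gives up. For $j=0$, its constant proposal is correct. For $j\ge1$, one of the three minors at each $H$ has order at most $j-1$, and by induction a child working on that minor never gives up.

*The network.* Convert a top-level proposal $h$ into an MLP. The first hidden layer computes its halfspaces, the second computes its polyhedra, and the output unit tests $h\ge1$. Implement each inequality $\ell>0$ as $\ell\ge0$ if the first nonzero $\ell_i$ is positive, and as $\ell>0$ otherwise.

Given a counterexample $x$, form $x'$ by Lemma 6 with $b=(r+1)\Lambda$. The network has the same value at $x$ and $x'$. The cell of $x'$ has $x$ in its closure, and $x\notin\partial V$, so $1_V(x')=1_V(x)$. Thus $x'$ is a generic counterexample to $h$.

If no rational counterexample exists, the network is correct at all points outside $\partial V$. This is because rational points are dense in every face of a rational arrangement.

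*Time.* A proposal has at most $(n+1)^r$ terms, each with at most $r(n+1)$ inequalities. So the run takes time $n^{O(r+1)}\operatorname{poly}(d,B,L)$. Run Learn($r$) for $r=0,1,2,\dots$, moving on whenever it gives up. By Theorem 3, a run with $r\le6(\log m+2)^2$ succeeds. △

**Corollary 9** Suppose $V$ and its complement have descriptions of total length $N$ as unions of rational polyhedra, with arbitrary overlaps. The learner is given $d$ and $N$, but not these descriptions.

Then $V$ can be learned as in Theorem 8 in time $N^{O(\log^2N)}\operatorname{poly}(L)$. Moreover, consider any distribution on rational points of size at most $L$ outside $\partial V$. Random examples and membership queries give error at most $\epsilon$, with probability at least $1-\delta$, in time
$$N^{O(\log^2N)}\operatorname{poly}\big(L,1/\epsilon,\log(1/\delta)\big).$$

*Proof:* We have $n,d,B\le N$, and Proposition 1 gives $m(V)\le N$. For the second statement, test the $i$-th proposal on $\lceil\epsilon^{-1}\ln(2^i/\delta)\rceil$ fresh examples, as in [2]. A proposal with error greater than $\epsilon$ passes this test with probability at most $2^{-i}\delta$. △

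The second hidden layer cannot be removed. Two opposite quadrants of the plane satisfy $m\le4$, and no MLP with one hidden layer computes them [5].

Proposition 5 limits signed sums only, so polynomial-time learning with other hypotheses remains open. We also leave open the treatment of counterexamples on $\partial V$, and whether Corollary 4 can be achieved using only halfspaces of the basis, as is possible for iterated differences [14, Corollary 5].
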